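# The Gaussian Density Theorem in Hilbert Space and Universal Consistency of the $k$NN Conditional Distribution Estimator: An Exact Spectral Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence results for functional $k$-nearest neighbor ($k$NN) estimators usually require the conditional distribution to vary continuously with the input curve. We determine when this requirement can be dropped for a Gaussian curve in a separable Hilbert space. Let $N$ be the supremum, over $u>0$, of the number of covariance eigenvalues in $(u,2u]$. We prove that the Lebesgue density theorem holds for the Gaussian measure if and only if $N<\infty$. In that case the centered maximal operator is bounded on every $L^p$ with $p>1$. Moreover, the local constant $k$NN estimator is then strongly consistent at almost every curve for every conditional distribution, under polynomial $\alpha$-mixing of exponent greater than one and for $(\log n)^{1+\epsilon}\le k=o(n)$. If $N=\infty$, a single noiseless binary model with independent data makes the estimator inconsistent for every nondecreasing choice of $k$ with $k\to\infty$ and $k/n\to0$.

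**Keywords:** functional mixing data; conditional distribution function; $k$ nearest neighbors; universal consistency; Gaussian measure; density theorem; maximal inequality

## 1. Introduction

The $k$NN method is a standard way to estimate the conditional cumulative distribution function (CCDF) of a response given a curve. Almanjahie et al. [1] studied its local linear and local constant versions for $\alpha$-mixing functional time series. Their theory assumes a Hölder continuous CCDF and a condition on the variance of local sums. They also argue that the weaknesses of $k$NN can be overcome by choosing a metric that makes the law of the curve more concentrated. Continuity assumptions are likewise used in [2–4].

In $\mathbb R^d$ no continuity is needed: $k$NN is consistent for every joint law [5,6]. The pointwise form of this fact rests on the density theorem, which can fail in infinite dimension. We ask for which curves and metrics this guarantee survives, and we answer the question for all Gaussian curves and Hilbert norms.

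### 1.1. Related Works

The link between $k$NN consistency and differentiation of measures in metric spaces was developed by Cérou and Guyader [7] and Forzani et al. [8]. See Györfi et al. [9] for recent counterexamples in regression.

For a Gaussian measure on a Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, the closest results known to us are the following.

- Preiss [10] constructed a Gaussian measure for which the density theorem fails. Preiss, Riss and Tišer [11] obtained examples in which it fails uniformly in the center.
- Preiss and Tišer [12] proved that ball averages converge *in measure* when $\lambda_{j+1}/\lambda_j\le q<1$.
- Tišer [13] proved convergence *almost everywhere* for functions in $L^p$, $p>1$, when $\lambda_{j+1}/\lambda_j\le j^{-b}$ with $b>5/2$. His proof uses the dimension-free maximal inequality for Euclidean balls [14].

Tišer's condition requires faster than factorial decay and excludes even $\lambda_j=2^{-j}$. We know of no earlier necessary and sufficient condition for either mode of convergence. In finite dimension, Criado and Sjögren [15] showed that the $L^p$ norm of the maximal operator of the standard Gaussian measure grows exponentially with the dimension.

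### 1.2. Contribution

We show that, for Gaussian measures on Hilbert space, the density theorem holds almost everywhere exactly when it holds in measure, and exactly when the number of eigenvalues in $(u,2u]$ is bounded in $u$. The same criterion decides universal consistency of the local constant $k$NN estimator of the CCDF, under the conditions of Theorem 2.

The main step is the maximal inequality. We first bound every ball average by Gaussian kernel smoothers with a *complex* bandwidth. We then identify these smoothers with nonsymmetric Ornstein–Uhlenbeck operators and estimate them by an energy argument.

Several ingredients are classical. Exponential tilting of Gaussian balls goes back to Sytaya [16], and saddle point methods have been used for discrete maximal operators [17]. Comparison with a semigroup through square functions follows Stein [18] and Bourgain [19]. The passage to $p<2$ uses the iteration of Nagel, Stein and Wainger [20]. The negative half uses long blocks of comparable eigenvalues, in the spirit of [10,11]. The variance bound is modeled on Viennet's inequality for $\beta$-mixing [21].

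### 1.3. Organization

Section 2 describes the model. Section 3 contains the theorems and their proofs. Section 4 discusses the choice of metric and some particular cases, Section 5 treats predictive intervals, and Section 6 concludes.

## 2. Methodology

### 2.1. The Gaussian Model and the $k$NN Estimator

Let $(X_i,Y_i)$ be a strictly stationary sequence in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a real separable Hilbert space. The law $\mu$ of $X_1$ is Gaussian and is not a point mass. After translating and restricting to the support, we may assume that $\mu$ is centered and that its covariance has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. The coordinates $\xi_j(x)=\langle x,e_j\rangle/\sqrt{\lambda_j}$ are then independent standard normal variables. Put

$$N=\sup_{u>0}\#\{j:u<\lambda_j\le2u\}.$$

For the closed ball $B(x,r)$, write

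$$\phi_x(r)=\mu(B(x,r)),\qquad A_rf(x)=\frac1{\phi_x(r)}\int_{B(x,r)}f\,d\mu,\qquad Mf=\sup_{r>0}A_r|f|.$$

The function $\phi_x$ is continuous and strictly increasing. The *density theorem* is the assertion that $A_r\mathbf 1_\Omega\to\mathbf 1_\Omega$ as $r\to0$, for every Borel set $\Omega$.

Let $F(y|x)$ be the CCDF of $Y_1$ given $X_1=x$. Let $K$ be continuous and nonincreasing on $[0,1]$, with $K(1)>0$ and $K=0$ on $(1,\infty)$. For $1\le k\le n$, let $H_k$ be the $k$th smallest of the distances $\|X_i-x\|$, $i\le n$. The estimator and its risk are

$$\widehat F(y|x)=\frac{\sum_{i\le n}K(\|X_i-x\|/H_k)\mathbf 1_{Y_i\le y}}{\sum_{i\le n}K(\|X_i-x\|/H_k)},\qquad \mathcal R_n(y)=\mathbb E\int|\widehat F(y|x)-F(y|x)|\,d\mu(x).$$

### 2.2. Functional Time Series Framework

Our only dependence assumption concerns the strong mixing coefficients:

$$\alpha(n)=O(n^{-\kappa})\quad\text{for some }\kappa>1.\tag{1}$$

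It is weaker than the mixing condition of [1]. The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts indicate further dependence.

Besides Esseen's smoothing inequality and standard interpolation theorems, we use the following published results.

**Lemma 1.**

1. (Stein [18].) *If $(P_v)$ is a symmetric Markov semigroup and $1<p<\infty$, then*
$$\Big\|\sup_{v>0}|P_vf|\Big\|_p+\Big\|\Big(\int_0^\infty|v\partial_vP_vf|^2\frac{dv}v\Big)^{1/2}\Big\|_p\le C_p\|f\|_p.$$
2. (Grothendieck's inequality; see [22] for this form.) *Let $P$ be a probability measure and $\mathcal B$ a bounded, separately weak\* continuous bilinear form on $L^\infty(P)$. There are probability densities $h,h'$ such that*
$$|\mathcal B(f,g)|\le C\|\mathcal B\|\Big(\int|f|^2h\,dP\Big)^{1/2}\Big(\int|g|^2h'\,dP\Big)^{1/2}.$$

## 3. Results: The Spectral Criterion

**Theorem 1.** *Let $\mu$ be a Gaussian measure as in Section 2.1.*

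*(a) If $N<\infty$ and $1<p<\infty$, then*
$$\tfrac14e^{cN/p}\le\|M\|_{L^p(\mu)\to L^p(\mu)}\le e^{C_pN}.$$
*Moreover, $A_rf\to f$ almost everywhere as $r\to0$, for every $f\in L^p(\mu)$.*

*(b) If $N=\infty$, then for every $\delta>0$ there are a Borel set $\Omega$ with $\mu(\Omega)<\delta$ and radii $r_l\to0$ such that $A_{r_l}\mathbf 1_\Omega\to1$ almost everywhere.*

*Hence the density theorem holds almost everywhere if and only if it holds in measure, and if and only if $N<\infty$.*

**Theorem 2.** *Let $\mu$ and $\widehat F$ be as in Section 2.1, with $k=k_n\to\infty$ and $k_n/n\to0$.*

*(a) Suppose that $N<\infty$, that (1) holds, and that $k_n\ge(\log n)^{1+\epsilon}$ for some $\epsilon>0$ and all large $n$. Then, whatever the CCDF, for each $y$,*
$$\widehat F(y|x)\to F(y|x)\quad\text{almost surely, for }\mu\text{-almost every }x.$$
*In particular, $\mathcal R_n(y)\to0$.*

*(b) Suppose that $N=\infty$ and let $\delta>0$. There is a Borel set $\Omega$ with $\mu(\Omega)<\delta$ such that, for independent $X_i$ and $Y_i=\mathbf 1_\Omega(X_i)$, every nondecreasing sequence $(k_n)$ as above gives*
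$$\limsup_n\mathcal R_n(0)\ge1-\delta.$$

**Remark 1.** Apply (a) to all rational $y$. For almost every $x$, almost surely, $\widehat F(\cdot|x)$ then converges at every continuity point of $F(\cdot|x)$, and uniformly if $F(\cdot|x)$ is continuous. Convergence at continuity points persists if $\mathbf 1_{Y_i\le y}$ is smoothed as in [1], with any response bandwidth tending to zero almost surely.

The proofs rest on six further lemmas, for which we need some notation. For $\operatorname{Re}z>0$, put $a_j(z)=z\lambda_j/(1+z\lambda_j)$ and

$$Z_z(x)=\int e^{-z\|x'-x\|^2/2}d\mu(x')=\prod_j(1+z\lambda_j)^{-1/2}e^{-a_j(z)\xi_j(x)^2/2},$$

$$T_zf(x)=\frac1{Z_z(x)}\int f(x')e^{-z\|x'-x\|^2/2}d\mu(x').$$

Since $Z_z(x)\ne0$, the map $z\mapsto T_zf(x)$ is holomorphic for every $x$ and every $f\in L^1(\mu)$.

For real $t>0$, we have $T_tf(x)=\mathbb E_{t,x}f$, the expectation under a tilted law $\mathbb P_{t,x}$. Under this law the $\xi_j(x')$ are independent normal variables with means $a_j\xi_j$ and variances $1-a_j$, where $a_j=a_j(t)$ and $\xi_j=\xi_j(x)$. Define

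$$W=\frac t2\|x'-x\|^2=\sum_jW_j,\qquad W_j=\frac t2\langle x'-x,e_j\rangle^2,\qquad \sigma^2=\operatorname{Var}_{t,x}W.$$

**Lemma 2.** *There is an absolute constant $R>0$ such that, for all $t,x$, all $w\in\mathbb R$ and all $|\tau|\le1$,*

$$|\mathbb E_{t,x}e^{\mathrm i\tau W}|\le e^{-\sigma^2\tau^2/4},\qquad \mathbb P_{t,x}(|W-\mathbb E_{t,x}W|\le R)\ge\frac c{1+\sigma},\qquad \mathbb E_{t,x}e^{-|W-w|}\le\frac C{1+\sigma}.$$

*The same bounds hold for the sum of any subfamily of the $W_j$, with its own standard deviation.*

We parametrize squared radii by

$$\rho_x(t)=\frac2t(\mathbb E_{t,x}W+R)=\sum_j\lambda_j\big[1-a_j+(1-a_j)^2\xi_j^2\big]+\frac{2R}t.\tag{2}$$

This function decreases continuously from $\infty$ to $0$.

**Lemma 3.** *For $0<\theta\le1$, every nonnegative $f\in L^1(\mu)$ and every $x$,*
$$Mf(x)\le C_\theta\sup_{|\arg z|\le\theta}|T_zf(x)|.$$

Let $\partial_j=\partial/\partial\xi_j$, with adjoint $\partial_j^*=\xi_j-\partial_j$ in $L^2(\mu)$. Put

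$$\mathcal L=\sum_j\lambda_j^{-1}\partial_j^*\partial_j,\qquad P_v=e^{-v\mathcal L}.$$

A product of Hermite polynomials of degrees $\nu_j$ is an eigenfunction of $\mathcal L$ with eigenvalue $\sum_j\nu_j/\lambda_j$. By Mehler's formula, $(P_v)$ is a symmetric Markov semigroup.

**Lemma 4.** *Let $N<\infty$, $|\arg z|\le\pi/6$ and $t=|z|$. With $\psi(u)=\min(u,1/u)^{1/8}$,*
$$\|(T_z-P_{1/t})f\|_2\le e^{CN}\|\psi(\mathcal L/t)f\|_2.$$

**Lemma 5.** *Let $N<\infty$ and $1<p\le2$. For some $\theta=\theta(p)>0$,*
$$\Big\|\sup_{|\arg z|\le\theta}|T_zf|\Big\|_p\le e^{C_pN}\|f\|_p.$$

**Lemma 6.** *Suppose that $m=\#\{j:1<t\lambda_j\le2\}$ exceeds a suitable absolute constant. Put $\mathcal I_t(x)=[\rho_x(2t)^{1/2},\rho_x(t/2)^{1/2}]$ and $r_t^2=\int\rho_x(t)\,d\mu(x)$. There are Borel sets $\Omega_t,\Lambda_t$ and a number $u_t$, with*
$$\mu(\Omega_t)\le e^{-cm},\qquad\mu(\Lambda_t)\ge1-C/m,\qquad0<u_t\le e^{-cm},$$
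*such that, for every $x\in\Lambda_t$:*

1. *$A_r\mathbf 1_{\Omega_t}(x)\ge1-Cm^{-1/2}$ for all $r\in\mathcal I_t(x)$;*
2. *$r_t\in\mathcal I_t(x)$ and $[u_t/4,4u_t]\subset\phi_x(\mathcal I_t(x))$.*

**Lemma 7.** *Suppose that $N<\infty$ and that (1) holds. For almost every $x$ there is a finite $C(x)$, depending also on the process, such that*
$$\operatorname{Var}\sum_{i\le n}g(X_i,Y_i)\le C(x)\,n\phi_x(r)$$
*for all $n$, all $r$ and all measurable $g$ with $|g(x',y')|\le\mathbf 1_{B(x,r)}(x')$.*

**Proof of Theorem 1.** (a) Lemmas 3 and 5 give the upper bound for $p\le2$. Interpolation with $L^\infty$ gives it for $p>2$. Almost everywhere convergence follows because bounded continuous functions are dense in $L^p(\mu)$.

For the lower bound, take $t$ with $m=N$ in Lemma 6. If $N$ is large, then $M\mathbf 1_{\Omega_t}\ge1/2$ on a set of measure at least $1/2$, while $\|\mathbf 1_{\Omega_t}\|_p\le e^{-cN/p}$. The remaining values of $N$ are covered by $M1=1$, after decreasing $c$.

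(b) Choose $t_l$ whose counts $m_l$ satisfy $\sum_l1/m_l<\infty$ and $\sum_le^{-cm_l}<\delta$. Put $\Omega=\bigcup_l\Omega_{t_l}$. Since $m_l\le t_l\sum_j\lambda_j$, we have $t_l\to\infty$, and so $r_{t_l}\to0$ by (2). Almost every $x$ belongs to all but finitely many $\Lambda_{t_l}$. For such $x$, Lemma 6 gives $A_{r_{t_l}}\mathbf 1_\Omega(x)\to1$. $\square$

**Proof of Theorem 2.** (a) Fix $y$. Fix also a point $x$ at which Lemma 7 holds and $A_r[F(y|\cdot)](x)\to F(y|x)$. By Theorem 1, almost every $x$ qualifies. Put

$$U_n(r)=\sum_{i\le n}\mathbf 1_{B(x,r)}(X_i),\qquad V_n(r)=\sum_{i\le n}\mathbf 1_{B(x,r)}(X_i)\mathbf 1_{Y_i\le y}.$$

For $\eta>0$, consider the grid $n_l=\lceil(1+\eta)^l\rceil$, $\phi_x(r_j)=(1+\eta)^{-j}$. By Lemma 7, either count deviates from its mean by more than $\eta n_l\phi_x(r_j)$ with probability $O(1/(n_l\phi_x(r_j)))$. These probabilities are summable over the pairs $(l,j)$ with $n_l\phi_x(r_j)\ge l^{1+\epsilon/4}$.

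Both counts are monotone in $n$ and $r$. Apply the Borel–Cantelli lemma and let $\eta\to0$ along a sequence. Almost surely,

$$\frac{U_n(r)}{n\phi_x(r)}\to1,\qquad\frac{V_n(r)}{n\phi_x(r)}\to F(y|x)\tag{3}$$

as $n\to\infty$ and $r\to0$ subject to $n\phi_x(r)\ge(\log n)^{1+\epsilon/2}$.

In particular, $n\phi_x(H_k)\le2k$ eventually. For radii below the range of (3), both counts are $O((\log n)^{1+\epsilon/2})=o(k)$ by monotonicity. Therefore

$$\sup_{r\le H_k}|V_n(r)-F(y|x)U_n(r)|=o(k).$$

Write $K(v)=\int\mathbf 1_{v\le w}\,\nu(dw)$, with $\nu$ a finite positive measure on $[0,1]$. The numerator of $\widehat F(y|x)-F(y|x)$ is
$$\int[V_n(wH_k)-F(y|x)U_n(wH_k)]\,\nu(dw)=o(k).$$
Its denominator is at least $K(1)k$. This proves almost sure convergence, and dominated convergence gives $\mathcal R_n(y)\to0$.

(b) Take $t_l$ and $\Omega$ from the proof of Theorem 1(b). Let $n=n_l$ be the first integer with $k_n/n\le u_{t_l}$. Then $n_l\to\infty$, and $k_n/n\ge u_{t_l}/2$ because $(k_n)$ is nondecreasing.

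For every $x$, the variable $\phi_x(H_{k+1})$ is the $(k+1)$th order statistic of $n$ independent uniform variables. By Lemma 6(2), $H_{k+1}\in\mathcal I_{t_l}(x)$ with probability tending to one, uniformly over $x\in\Lambda_{t_l}$.

Given $H_{k+1}=r$, the $k$ nearest curves, taken in random order, are independent draws from $\mu$ conditioned on $B(x,r)$. Hence

$$\mathbb E\widehat F(0|x)\le\frac{K(0)}{K(1)}\,\mathbb E\big[1-A_{H_{k+1}}\mathbf 1_\Omega(x)\big].\tag{4}$$

Lemma 6(1) now gives $\int\mathbb E\widehat F(0|x)\,d\mu(x)\to0$ along $(n_l)$. Since $F(0|x)=1$ outside $\Omega$, the claim follows. $\square$

**Proof of Lemma 2.** Under $\mathbb P_{t,x}$, we can write $W_j=\frac12a_j(\omega_j-\beta_j)^2$, where the $\omega_j$ are independent standard normal variables and $\beta_j^2=(1-a_j)\xi_j^2$. Thus

$$\sigma^2=\sum_ja_j^2\big(\tfrac12+\beta_j^2\big),\qquad \log\mathbb E_{t,x}e^{\mathrm i\tau W}=\frac12\sum_j\Big[-\log(1-\mathrm i\tau a_j)+\frac{\mathrm i\tau a_j\beta_j^2}{1-\mathrm i\tau a_j}\Big].\tag{5}$$

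Taking real parts and using $|\tau a_j|\le1$ gives the first bound.

The third derivative of the logarithm in (5) has modulus at most $3\sigma^2$. Consequently, for $|\tau|\le1$,

$$\big|\mathbb E_{t,x}e^{\mathrm i\tau(W-\mathbb E_{t,x}W)}-e^{-\sigma^2\tau^2/2}\big|\le\tfrac12\sigma^2|\tau|^3e^{-\sigma^2\tau^2/4}.$$

By Esseen's inequality, the distribution function of $W-\mathbb E_{t,x}W$ is within $C_0/\sigma$ of the normal one with the same variance, where $C_0$ is absolute. Take $R=40C_0$. If $\sigma>R/2$, the probability in the second bound is at least $R/(10\sigma)-2C_0/\sigma=2C_0/\sigma$. If $\sigma\le R/2$, it is at least $3/4$ by Chebyshev's inequality.

For $0<\theta\le1$, let $\mathsf F_\theta\ge0$ be the Fejér kernel with Fourier transform $(1-|\tau|/\theta)_+$. Then
$$(\mathsf F_\theta*e^{-|\cdot|})(v)\ge e^{-|v|}\int\mathsf F_\theta(u)e^{-|u|}du.$$
Fourier inversion therefore gives a function $\chi_\theta$ with $|\chi_\theta|\le C_\theta$ and

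$$e^{-|v|}\le\int_{-\theta}^\theta\chi_\theta(\tau)e^{-\mathrm i\tau v}d\tau,\qquad v\in\mathbb R.\tag{6}$$

The third bound follows from (6) with $\theta=1$ and the first bound. The argument applies unchanged to subfamilies. $\square$

**Proof of Lemma 3.** Given $x$ and $r$, choose $t$ with $\rho_x(t)=r^2$, and put $w=\mathbb E_{t,x}W+R$. Then $B(x,r)=\{W\le w\}$, and

$$\int_{B(x,r)}f\,d\mu=Z_t(x)e^w\,\mathbb E_{t,x}\big[fe^{W-w}\mathbf 1_{W\le w}\big].$$

For $f=1$, Lemma 2 gives

$$\frac c{1+\sigma}\le\frac{\phi_x(r)}{Z_t(x)e^w}\le1.\tag{7}$$

Hence, for $f\ge0$,

$$A_rf(x)\le C(1+\sigma)\,\mathbb E_{t,x}\big[fe^{-|W-w|}\big].\tag{8}$$

By the definition of $T_z$,
$$\mathbb E_{t,x}[fe^{-\mathrm i\tau W}]=T_{t(1+\mathrm i\tau)}f(x)\;\mathbb E_{t,x}e^{-\mathrm i\tau W}.$$
Inserting (6) into (8), we obtain

$$A_rf(x)\le C_\theta(1+\sigma)\int_{-\theta}^\theta|T_{t(1+\mathrm i\tau)}f(x)|\,e^{-\sigma^2\tau^2/4}d\tau.$$

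Here $|\arg(1+\mathrm i\tau)|\le\theta$ and $(1+\sigma)\int_{-1}^1e^{-\sigma^2\tau^2/4}d\tau\le C$, which proves the lemma. $\square$

**Proof of Lemma 4.** Polynomials in finitely many $\xi_j$ are dense in $L^2(\mu)$, and $f\mapsto T_zf(x)$ is continuous for each $x$. It therefore suffices to treat such polynomials. All operators below then act on a finite-dimensional space. Norms are those of $L^2(\mu)$.

*Step 1: a generator for $T_z$.* Put $\zeta_j=z\lambda_j$ and

$$s_j=\log(1+1/\zeta_j),\qquad b_j=\frac{\zeta_j}{1+2\zeta_j},\qquad\mathcal G=\sum_js_j(\partial_j^*\partial_j+b_j\partial_j^2).$$

For real $z$, run the Ornstein–Uhlenbeck process with generator $(1-b_j)\partial_j^2-\xi_j\partial_j$ from $\xi_j$ for time $s_j$. Its mean is $e^{-s_j}\xi_j=a_j\xi_j$ and its variance is $(1-b_j)(1-a_j^2)=1-a_j$. Thus $T_z=e^{-\mathcal G}$. By analytic continuation, this identity holds whenever $\operatorname{Re}z>0$.

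*Step 2: the coefficients.* Let $d_j=\operatorname{Re}s_j$. From $s_j=\int_0^1(u+\zeta_j)^{-1}du$ and $|\arg\zeta_j|\le\pi/6$, we get

$$|s_j|\le\frac{d_j}{\cos(\pi/6)},\qquad\tfrac12\log(1+1/|\zeta_j|)\le d_j\le\log(1+1/|\zeta_j|).\tag{9}$$

The angle between $\zeta_j$ and $1+\zeta_j$ is at most $\pi/6$. Therefore

$$|b_j|e^{d_j/2}=\frac{|\zeta_j|^{1/2}|1+\zeta_j|^{1/2}}{|1+2\zeta_j|}\le\min\Big(\frac1{2\cos(\pi/12)},\,|\zeta_j|^{1/2}\Big).$$

Set $q_j=|s_jb_j|e^{d_j/2}$. These bounds give $q_j\le\frac23d_j$ and $q_j\le C\min(|\zeta_j|,1/|\zeta_j|)^{1/4}$. Each dyadic interval contains at most $N$ of the numbers $|\zeta_j|$. Hence

$$|s_jb_j|\le q_j\le\tfrac23d_j,\qquad\sum_jq_j\le CN.\tag{10}$$

The identity $\|\partial_j^*u\|^2=\|\partial_ju\|^2+\|u\|^2$ gives

$$|\langle\partial_j^2f,u\rangle|\le\|\partial_jf\|(\|\partial_ju\|+\|u\|),\qquad|\langle\partial_j^2u,u\rangle|\le\|\partial_ju\|^2+\tfrac12\|u\|^2.\tag{11}$$

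Write $\mathcal D=\sum_jd_j\partial_j^*\partial_j$ and $\mathcal E(u)=\sum_jd_j\|\partial_ju\|^2$.

*Step 3: high frequencies.* For $0\le v\le1$, let $u(v)=e^{-(1-v)\mathcal D/4}e^{-v\mathcal G}f$. Since $\partial_j^2$ lowers the Hermite degree by two,

$$u'=\tfrac14\mathcal Du-\sum_js_j\big(\partial_j^*\partial_j+b_je^{(1-v)d_j/2}\partial_j^2\big)u.$$

By (10) and (11),

$$\tfrac12(\|u\|^2)'\le\big(\tfrac14-1+\tfrac23\big)\mathcal E(u)+CN\|u\|^2\le CN\|u\|^2.$$

Thus $\|T_zf\|\le e^{CN}\|e^{-\mathcal D/4}f\|$. On the Hermite basis, use (9) and the inequality
$$\prod_j\Big(1+\frac1{t\lambda_j}\Big)^{\nu_j}\ge1+\sum_j\frac{\nu_j}{t\lambda_j}.$$
This gives

$$\|T_zf\|\le e^{CN}\|(1+\mathcal L/t)^{-1/8}f\|.\tag{12}$$

*Step 4: low frequencies.* Now let $u(v)=e^{-v\mathcal G}f-f$, so that $u'=-\mathcal Gu-\mathcal Gf$ and $u(0)=0$. By (9)–(11),

$$-\operatorname{Re}\langle\mathcal Gu,u\rangle\le-\tfrac13\mathcal E(u)+CN\|u\|^2,$$

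$$|\langle\mathcal Gf,u\rangle|\le\mathcal E(f)^{1/2}\big(2\mathcal E(u)^{1/2}+CN^{1/2}\|u\|\big).$$

It follows that $(\|u\|^2)'\le C\mathcal E(f)+CN\|u\|^2$. Since $d_j\le1/(t\lambda_j)$, Gronwall's inequality yields

$$\|T_zf-f\|\le e^{CN}\|(\mathcal L/t)^{1/2}f\|.\tag{13}$$

The operator $P_{1/t}$ also satisfies (12) and (13). Split $f$ according to the spectral sets $\mathcal L\le t$ and $\mathcal L>t$. Applying (13) to the first part and (12) to the second proves the lemma. $\square$

**Proof of Lemma 5.** Put $\mathcal M_zf=\sup_{l\in\mathbb Z}|T_{2^lz}f|$. In this proof, "bounded" means that the norm is at most $e^{CN}$, with $C$ depending only on the exponents involved. Interpolation is applied to finite sets of indices $l$, followed by monotone convergence.

*Step 1: two initial bounds.* We have $\sum_l\psi(2^{-l}u)^2\le C$ for every $u\ge0$. Lemmas 1(1) and 4 therefore show that $\mathcal M_z$ is bounded on $L^2$, uniformly for $|\arg z|\le\pi/6$.

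For real $t$, the mixture $\int\mathbb P_{t,x}\,d\mu(x)$ has independent centered normal coordinates with variances $1-a_j(1-a_j)$. Its density with respect to $\mu$ is at most
$$\prod_j\big(1-a_j(1-a_j)\big)^{-1/2}\le e^{CN}.$$
Hence $T_t$ is bounded on $L^1$.

*Step 2: real bandwidths.* Fix $t>0$, and put $t_l=2^lt$ and

$$\Delta_l=T_{t_l}-P_{1/t_l},\qquad Q_l=P_{1/t_l}-P_{2/t_l},\qquad S_jf=\Big(\sum_l|\Delta_lQ_{l+j}f|^2\Big)^{1/2}.$$

For $f\in L^2$, we have $\sum_lQ_lf=f-\int f\,d\mu$, and $\Delta_l$ annihilates constants. So $\sup_l|\Delta_lf|\le\sum_{j\in\mathbb Z}S_jf$. Lemma 4 and the inequality $e^{-u}-e^{-2u}\le\min(u,1/u)$ give

$$\|S_jf\|_2\le e^{CN}2^{-|j|/8}\|f\|_2.\tag{14}$$

Suppose that $\mathcal M_t$ is bounded on $L^q$ for some $q\in(1,2]$. Because $T_{t_l}$ and $P_v$ are positive, the map $(g_l)\mapsto(\Delta_lg_l)$ is bounded on $L^q(\ell^\infty)$. By Step 1 it is bounded on $L^1(\ell^1)$. It is therefore bounded on $L^r(\ell^2)$, where $1/r=(1+1/q)/2$.

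Moreover,
$$\sum_l|Q_lf|^2\le\int_0^\infty|v\partial_vP_vf|^2\,\frac{dv}v.$$
By Lemma 1(1), the $S_j$ are thus uniformly bounded on $L^r$. Interpolation with (14) makes their norms summable on $L^{r'}$ for every $r'\in(r,2]$. Hence $\mathcal M_t$ is bounded on these spaces. Starting from $q=2$, finitely many repetitions reach any prescribed exponent greater than one, uniformly in $t$.

*Step 3: complex bandwidths.* Choose $p_0\in(1,p)$. For a measurable integer function $l(x)$ with finite range, consider the operators
$$f\mapsto\big(T_{2^{l(x)}e^\zeta}f\big)(x),\qquad0\le\operatorname{Im}\zeta\le\pi/6.$$
They form an analytic family that is bounded on $L^2$ throughout the strip and on $L^{p_0}$ for real $\zeta$. By Stein's interpolation theorem, they are bounded on $L^{p_\vartheta}$ when $\operatorname{Im}\zeta=\vartheta\pi/6$, where $1/p_\vartheta=(1-\vartheta)/p_0+\vartheta/2$.

For small $\vartheta$ we have $p_\vartheta\le p\le2$, so they are also bounded on $L^p$. The lower strip is treated in the same way. Thus, for some $\theta=\theta(p)>0$, the operators $\mathcal M_z$ are bounded on $L^p$ uniformly for $|\arg z|\le2\theta$.

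Finally, the mean value property of holomorphic functions gives

$$\sup_{|\arg z|\le\theta}|T_zf(x)|\le C_\theta\int_{\{1/2\le|w|\le4,\ |\arg w|\le2\theta\}}\mathcal M_wf(x)\,dw,$$

where $dw$ is area measure. Minkowski's inequality finishes the proof. $\square$

**Proof of Lemma 6.** (1) Let $I=\{j:1<t\lambda_j\le2\}$ and

$$\Omega_t=\Big\{x':\sum_{j\in I}\xi_j(x')^2\le0.9\,m\Big\}.$$

The chi-square lower tail bound gives $\mu(\Omega_t)\le e^{-cm}$. By Kolmogorov's inequality, outside a set of measure $C/m$,

$$\max_l\Big|\sum_{j\in I,\,j\le l}(\xi_j(x)^2-1)\Big|\le0.04\,m.\tag{15}$$

Fix such an $x$ and any $s\in[t/2,2t]$. For $j\in I$, the numbers $a_j=a_j(s)$ lie in $[1/3,4/5]$ and are nonincreasing in $j$. Summation by parts and (15) give

$$\mathbb E_{s,x}\sum_{j\in I}\xi_j(x')^2=\sum_{j\in I}\big[1-a_j(1-a_j)+a_j^2(\xi_j(x)^2-1)\big]\le0.88\,m.$$

The variance of this sum is at most $Cm$, so $\mathbb P_{s,x}(\Omega_t^c)\le C/m$.

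Split $W$ into its independent parts over $I$ and over the complement of $I$, with standard deviations $\sigma_1$ and $\sigma_2$. By (5) and (15), $\sigma_1^2\le2m$. Apply (8) with $r^2=\rho_x(s)$, condition on the coordinates in $I$, and use the third bound of Lemma 2 for the other coordinates. This gives

$$A_r\mathbf 1_{\Omega_t^c}(x)\le C\,\frac{1+\sigma_1+\sigma_2}{1+\sigma_2}\,\mathbb P_{s,x}(\Omega_t^c)\le Cm^{-1/2}.$$

(2) Put $S=\sum_ja_j(t)^2\ge m/4$. For $s\in[t/2,2t]$, we have $S/4\le\sum_ja_j(s)^2\le4S$. Define

$$J_x(s)=-\log Z_s(x)-\mathbb E_{s,x}W=\frac12\sum_j\big[\log(1+s\lambda_j)-a_j(s)+a_j(s)^2\xi_j(x)^2\big].$$

Let $\bar\rho$ and $\bar J$ be the averages of $\rho_x$ and $J_x$ under $\mu$. Termwise differentiation and independence of the $\xi_j$ give

$$-s^2\bar\rho'(s)\ge S/4,\qquad s\bar J'(s)\ge S/8,\qquad\operatorname{Var}_\mu\rho_x(s)\le CS/t^2,\qquad\operatorname{Var}_\mu J_x(s)\le CS.$$

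Also, $\int\sigma^2d\mu\le CS$ by (5). By the inequalities of Chebyshev and Markov, outside a set of measure $C/S$ we have $\sigma\le S$ at $s=t/2$, and

$$\rho_x(2t)\le\bar\rho(t)\le\rho_x(t/2),\qquad J_x(t/2)+cS\le\bar J(t)\le J_x(2t)-cS.$$

Let $\Lambda_t$ be the set where these bounds and (15) hold. Then $r_t\in\mathcal I_t(x)$ for $x\in\Lambda_t$.

Put $u_t=e^{-\bar J(t)}\le e^{-S/2}$. By (7), the value of $\phi_x$ is at most $e^{R-cS}u_t$ at the left end of $\mathcal I_t(x)$, and at least $ce^{cS}u_t/(1+S)$ at the right end. For large $m$ this proves the claim. $\square$

**Proof of Lemma 7.** Write $\mathbf Z_i=(X_i,Y_i)$. For $j\ge1$, the form $(f,g)\mapsto\operatorname{Cov}(f(\mathbf Z_1),g(\mathbf Z_{1+j}))$ is separately weak\* continuous on $L^\infty$ and has norm at most $4\alpha(j)$. By Lemma 1(2), there is $h_j\ge0$ with $\mathbb Eh_j(\mathbf Z_1)\le C\alpha(j)$ such that, for all bounded $g$,

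$$|\operatorname{Cov}(g(\mathbf Z_1),g(\mathbf Z_{1+j}))|\le\mathbb E[(g^2h_j)(\mathbf Z_1)].$$

For $g$ as in the lemma, write $g=g_1+g_2$ with $g_1=g\mathbf 1_{h_j>1}$. The covariances of the pairs $(g_1,g)$ and $(g_2,g_1)$ are each at most $2\mathbb E|g_1(\mathbf Z_1)|$ in modulus. Applying the preceding bound to $g_2$, we obtain

$$|\operatorname{Cov}(g(\mathbf Z_1),g(\mathbf Z_{1+j}))|\le4\int_{B(x,r)}\gamma_j\,d\mu,\qquad\gamma_j(x')=\mathbb E[\min(h_j(\mathbf Z_1),1)\mid X_1=x'].$$

Since $0\le\gamma_j\le1$, we have $\|\gamma_j\|_p\le C\alpha(j)^{1/p}$. Hence $\gamma=\sum_j\gamma_j$ belongs to $L^p(\mu)$ for $1<p<\kappa$. The lemma holds with $C(x)=1+8M\gamma(x)$, which is finite almost everywhere by Theorem 1(a). $\square$

## 4. Discussions and Comments

### 4.1. The Choice of the Metric

Concentration alone does not decide universal consistency. Below any positive decreasing summable sequence lies a spectrum with arbitrarily long blocks of equal eigenvalues. Such a law is at least as concentrated around its mean, yet it has $N=\infty$.

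Lemma 6 shows the cause. On a block of comparable eigenvalues, the neighbors of a typical curve have atypically small energy. Most curves therefore draw their neighbors from one rare set. This is a form of the hubness phenomenon [23].

A suitable metric does remove the problem, which supports the recommendation of [1]. For any Gaussian law as in Section 2.1, put

$$d_*(x,x')^2=\sum_j2^{-j}\langle x-x',e_j\rangle^2.$$

This is the norm distance after an injective linear map, so no information is lost. The new eigenvalues are $2^{-j}\lambda_j$, which gives $N=1$. Theorem 2(a) thus applies with $d_*$. This statement uses the population eigenfunctions.

### 4.2. On the Impact of This Contribution

Theorem 1 extends Tišer's conclusion, in the same range $p>1$, to every Gaussian measure on Hilbert space for which it can hold. By the min–max principle, passing to an equivalent Hilbert norm changes the eigenvalues by bounded factors. The validity of the Gaussian density theorem is therefore unchanged by such a renorming.

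For mixing data, the rate in [1] is expressed through a local variance $\tau_n$, and a joint small-ball condition is used to make it explicit. For Gaussian curves with $N<\infty$, Lemma 7 gives $\tau_n=O(1/k)$ at almost every curve from (1) alone.

### 4.3. Some Particular Cases

- **Exponential spectra.** If $\lambda_j\asymp\exp(-bj^\omega)$ with $b,\omega>0$, then $N<\infty$ exactly when $\omega\ge1$.
- **Polynomial spectra.** These include Brownian motion in $L^2[0,1]$. Here the failure does not require a subsequence.

**Corollary 1.** *Suppose that $\lambda_j\sim bj^{-\beta}$ with $b>0$ and $\beta>1$. For every $\delta>0$ there is a Borel set $\Omega$ with $\mu(\Omega)<\delta$ such that $A_r\mathbf 1_\Omega\to1$ almost everywhere as $r\to0$. For independent $X_i$ and $Y_i=\mathbf 1_\Omega(X_i)$, every sequence $k_n=o(n)$ gives $\liminf_n\mathcal R_n(0)\ge1-\delta$.*

**Proof.** At $t=2^l$, the count in Lemma 6 is of order $2^{l/\beta}$. Take $\Omega=\bigcup_{l\ge l_0}\Omega_{2^l}$ with $l_0$ large. Almost every $x$ eventually belongs to $\Lambda_{2^l}$, and the corresponding intervals $\mathcal I_{2^l}(x)$ cover all small radii. This proves the first claim. The second follows from (4), since $H_{k+1}\to0$ in probability. $\square$

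## 5. Application to Functional Time Series Prediction

The predictive interval used in [1] is a shortest closed interval $\widehat I(x)$ with estimated conditional probability at least $1-\eta$, where $0<\eta<1$. We compute it from $\widehat F$.

Under the conditions of Theorem 2(a), suppose that $F(\cdot|x)$ is continuous. Remark 1 gives uniform convergence. Hence, for almost every $x$, the true conditional probability of $\widehat I(x)$ has lower limit at least $1-\eta$, almost surely.

For independent Brownian curves with the $L^2$ distance, take $\Omega$ from Corollary 1 and $k=o(n)$. Let $Y=2\cdot\mathbf 1_\Omega(X)+U$, with $U$ uniform on $[0,1]$ and independent of $X$. The CCDF is again continuous in $y$. By the argument for (4), the estimated mass of $[2,3]$ tends to one in probability for almost every $x$.

With probability tending to one, $\widehat I(x)$ then meets $[2,3]$ and has length at most one, so its conditional coverage is zero for $x\notin\Omega$. Its coverage for a new independent observation therefore has upper limit at most $\delta$, whatever the nominal level.

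## 6. Conclusions and Perspectives

For Gaussian curves in Hilbert space, the condition $N<\infty$ characterizes the density theorem, the $L^p$ maximal inequality for $1<p<\infty$, and universal consistency of the local constant $k$NN estimator in the sense of Theorem 2. The negative results concern this estimator only; other rules are universally consistent for classification in every separable metric space [24].

We have not treated the endpoint $p=1$, non-Hilbert norms, non-Gaussian curves, the local linear weights of [1], or a version of $d_*$ built from estimated eigenfunctions.
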